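# On Averages of Histograms as Density Estimators: $L_2$ Theory

Claude

*Autonomous unpublished manuscript*

**Summary.** We study convex combinations of histograms of one sample of size $k$, with cells and weights that may depend on the sample. On $[0,1]$, such averages attain the minimax $L_2$ rate over Hölder classes of every order. On $[0,1]^d$ with $d\ge2$, they attain the asymptotic minimax risk itself, provided oblique cuts are allowed and the densities are bounded away from zero. On $[0,1]$, the best average is within $O(k^{-1}\log k)$, in mean square, of any bounded density with finitely many monotone pieces. This order is sharp.

## 1. Introduction

Suppose $X_1,\dots,X_k$ are drawn independently from a square integrable density $f$ on $I=[0,1]^d$, with $k\ge 2$. Cut $I$ by a hyperplane, cut one of the pieces by another, and continue finitely many times. No cut may pass through an observation. The pieces are called *cells*; for $d=1$ they are class intervals of arbitrary lengths. If the cell $C$ has volume $|C|$ and holds $N(C)$ observations, the *histogram* has height

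$$N(C)/k|C|$$

on $C$. An *averaged histogram* is a finite sum

$$A=\sum_j w_jH_j,\qquad w_j\ge0,\qquad \sum_j w_j=1,$$

where each $H_j$ is a histogram of the whole sample. The partitions and weights may depend on the data in any way, but the heights may not be adjusted.

Freedman and Diaconis (1981) showed that the best equal-width histogram of a smooth, nonconstant density on the line has mean square error of order $k^{-2/3}$. They noted that the comparison with the kernel rate $k^{-4/5}$ seemed to have discouraged work on histograms. Averaging shifted histograms recovers $k^{-4/5}$ (Scott 1985). Higher-order kernels go further by taking negative values, so one might expect positive averages of histograms to stop there. How far can they go?

Write $\|\cdot\|$ for the $L_2$ norm, and let

$$D=\inf_A\|A-f\|,\qquad \delta^2=E\{D^2\}, \tag{1.1}$$

where the infimum is over all averaged histograms of the sample. Fix $s>0$, $M>1$ and $0\le m<1$, and put $r=\lceil s\rceil-1$.

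(1.2) $\mathcal F$ is the class of densities $f\ge m$ on $I$ whose partial derivatives of orders $0,\dots,r$ are bounded by $M$, and whose partial derivatives of order $r$ are Hölder continuous with exponent $s-r$ and constant $M$.

Let $R_k=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2$ be the minimax risk. Let $R_k^*$ be the same quantity when $\hat f$ is required to be an averaged histogram.

(1.3) **Theorem.** *Let $s>0$ be arbitrary.*

(a) *If $d=1$, then $R_k^*/R_k$ is bounded.*

(b) *If $d\ge2$ and $m>0$, then $R_k^*/R_k\to1$.*

So there is no order of smoothness at which averaged histograms saturate. The reason is that $\delta$ is very small. On the line, no smoothness is needed for this.

(1.4) **Theorem.** *Let $d=1$ and $f\le M$. Suppose $I$ splits into $J$ intervals on each of which $f$ is monotone. Let $\lambda_j$ be the length of the $j$th interval and $\omega_j$ the oscillation of $f$ there. Then*

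$$\delta^2\le\frac{41M}{k}\sum_{j=1}^J\Big[1+\log\Big(1+\frac{k\lambda_j\omega_j^2}{M}\Big)\Big].$$

The logarithm cannot be removed.

(1.5) **Theorem.** *Let $d=1$. Suppose $f$ is positive and continuously differentiable on $[0,1]$, and $f'$ has no zero there. Then*

$$\delta^2=\Big[\frac{f(0)+f(1)}{6}+o(1)\Big]\frac{\log k}{k}.$$

The bounds needed for (1.3) are as follows. Put $\ell=(\log k)^2$ if $d=2$, and $\ell=\log k$ if $d\ge3$.

(1.6) **Theorem.** *There is a constant $C$, depending only on $d,s,m,M$, such that the following hold for all $f\in\mathcal F$.*

(a) *If $d=1$, then $\delta^2\le Ck^{-2s/(2s+1)}$.*

(b) *If $d\ge2$ and $m>0$, then*

$$\delta^2\le C(\ell/k)^{2s/(2s+\rho d)},\qquad\text{where } \rho=\max\Big\{0,\,1-\frac{s}{d-1}\Big\}<1 .$$

*In particular, $\delta^2\le C\ell/k$ when $s\ge d-1$.*

For $d\ge2$, these results use oblique cuts. A weaker bound for rectangular cells is given in (5.7).

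Averages of histograms are now studied mainly as random forests. Arlot and Genuer (2014), Hang (2019), Mourtada, Gaïffas and Scornet (2020), and O'Reilly and Tran (2024) analyze partitions drawn independently of the data. Their rates use at most two derivatives. Higher orders have been reached by giving up either the positive weights or the empirical heights. Minnotte (1998) fits splines to the counts. Cattaneo, Klusowski and Underwood (2023) combine regression forests with signed coefficients. Randrianarisoa (2022) puts a prior on aggregates of trees. For consistency of single histograms with data-dependent cells, see Lugosi and Nobel (1996). We know of no published result giving minimax rates beyond second order for averaged histograms as defined here.

The passage from $\delta$ to estimation is by projection. It uses no knowledge of $f$ or $s$.

(1.7) **Proposition.** *For any estimator $\hat f$ with values in $L_2(I)$, there is an averaged histogram $\hat A$, computed from $\hat f$ and the sample, such that almost surely*

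$$\|\hat A-f\|\le\|\hat f-f\|+D+1/k .$$

*Proof.* The closure $\mathcal A$ of the set of averaged histograms is convex. So the nearest-point map $T$ onto $\mathcal A$ does not increase distances, and

$$\|T\hat f-f\|\le\|T\hat f-Tf\|+\|Tf-f\|\le\|\hat f-f\|+D .$$

A small displacement of the cuts changes no count. Hence the averages with rational cuts and rational weights are dense in $\mathcal A$; this also shows that $D$ is measurable. List these averages, and let $\hat A$ be the first one with $\|\hat A-\hat f\|^2\le\|T\hat f-\hat f\|^2+k^{-2}$. By convexity,

$$\|\hat A-T\hat f\|^2\le\|\hat A-\hat f\|^2-\|T\hat f-\hat f\|^2\le k^{-2}.\qquad\square$$

It is classical that $R_k$ is of exact order $k^{-2s/(2s+d)}$; see Hasminskii and Ibragimov (1990) or Yang and Barron (1999). By (1.7),

$$\sqrt{R_k}\le\sqrt{R_k^*}\le\sqrt{R_k}+\sup_{\mathcal F}\delta+1/k .$$

Thus (1.3) follows from (1.6).

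Section 2 gives a sign condition under which a step function is exactly an averaged histogram. Section 3 applies it to prove (1.4) and (1.6a), and Sect. 4 proves (1.5). Section 5 proves (1.6b) by a different construction.

## 2. The Representation

In Sects. 2–4, $d=1$. Let $F$ be the distribution function of $f$, and $F_k$ the empirical distribution function.

Fix a grid $t_0<t_1<\dots<t_N$ that avoids the observations. Consider a function $g$ on $[t_0,t_N]$ that is constant between grid points. Let $\Delta_i=g(t_i+)-g(t_i-)$ be its jump at $t_i$, and put

$$G(x)=F_k(t_0)+\int_{t_0}^xg .$$

For $S\subset\{1,\dots,N-1\}$, let $H_S$ be the histogram on $[t_0,t_N]$ with cuts at the points $t_i$, $i\in S$. Its $G$ interpolates $F_k$ linearly between the cuts and the two endpoints.

(2.1) **Theorem.** *Suppose $G(t_N)=F_k(t_N)$ and*

$$[G(t_i)-F_k(t_i)]\,\Delta_i\ge0\qquad\text{for }0<i<N. \tag{2.2}$$

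*Then $g$ is a convex combination of the $H_S$.*

*Proof.* For $p\in[0,1]^{N-1}$, consider the linear equations

$$(1-p_i)\,\Delta_i=p_i\,[G(t_i)-F_k(t_i)],\qquad 0<i<N. \tag{2.3}$$

The unknowns are $G(t_1),\dots,G(t_{N-1})$, and $G=F_k$ at the two endpoints. By (2.2), the given $g$ solves (2.3) for some $p$.

The system is nonsingular for every $p$. Indeed, a solution of the homogeneous system has $G=0$ at the endpoints and $G(t_i)\Delta_i\ge0$ for each $i$. Summation by parts then gives $\int g^2=-\sum_iG(t_i)\Delta_i\le0$. So the determinant $Z(p)$ has constant sign on $[0,1]^{N-1}$.

Let $g_p$ be the solution. The $i$th equation is affine in $p_i$ and does not involve the other coordinates of $p$. By Cramer's rule, both $Z(p)$ and $Z(p)g_p$ are affine in each $p_i$ separately. They are therefore determined by their values at the vertices $1_S$ of the cube:

$$g_p=\sum_Sw_S\,g_{1_S},\qquad w_S=\frac{Z(1_S)}{Z(p)}\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i).$$

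The $w_S$ are nonnegative and sum to 1. At $p=1_S$, the equations say that $G(t_i)=F_k(t_i)$ for $i\in S$, and that $g$ has no other jumps. So $g_{1_S}=H_S$. $\square$

(2.4) *Example.* Let $g$ minimize

$$\int g^2-2\int g\,dF_k+\sum_i\phi_i(|\Delta_i|)$$

over step functions on the grid, where the $\phi_i$ are nondecreasing. Adding constants to $g$ shows that $G(t_N)=F_k(t_N)$. If (2.2) failed at $t_i$, one could add a small constant on $[t_i,t_N]$ so as to shrink $|\Delta_i|$, and this would lower the criterion. So $g$ is an averaged histogram. This includes least squares with a total variation penalty, which is the taut string on the grid; compare Davies and Kovac (2004).

*Note.* Theorem (2.1) has two close antecedents. Kleiner, Moldovanu and Strack (2021) show that the extreme monotone functions majorized by a given monotone function arise by averaging it over intervals. Pilavcı, Amblard, Barthelmé and Tremblay (2021) write quadratic smoothing on a graph as an average over random spanning forests. For $0<p_i<1$, the formula for $g_p$ is their identity on a path. What matters here is that $p$ can be chosen after seeing the data, so that only the sign condition (2.2) remains.

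## 3. The Upper Bound on the Line

Fix a nonrandom grid $t_0<\dots<t_N$. Let $\bar f$ be obtained by averaging $f$ over each grid interval, and put

$$W_i=(F_k-F)(t_i)-(F_k-F)(t_0).$$

Let $V$ be the greatest convex minorant of the points $(t_i,W_i)$. Its derivative $v$ is a nondecreasing step function, with value $v_i$ on $(t_{i-1},t_i)$. Moreover, $V(t_i)=W_i$ at both endpoints and wherever $v$ jumps.

(3.1) **Lemma.** *If $f$ is nonincreasing on $[t_0,t_N]$, then $g=\bar f+v$ is an averaged histogram on that interval, and*

$$\int_{t_0}^{t_N}(g-f)^2=\int_{t_0}^{t_N}(\bar f-f)^2+\int_{t_0}^{t_N}v^2 .$$

*Proof.* Here $G(t_i)-F_k(t_i)=V(t_i)-W_i\le0$, with equality at $i=N$. Where the inequality is strict, $v$ does not jump. There $\Delta_i$ is the jump of $\bar f$, which is nonpositive. So (2.2) holds. The identity follows because $\bar f-f$ is orthogonal to step functions on the grid. $\square$

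It remains to bound $v$, by a maximal inequality of the kind used in isotonic regression (Zhang 2002). Let $U(u)=\Gamma_k(u)-u$, where $\Gamma_k$ is the empirical distribution function of $k$ independent uniform variables on $[0,1]$.

(3.2) **Lemma.** *For $a>0$,*

$$E\sup_{0\le u\le1}\big[U(u)/\max(u,a)\big]^2\le20/ka .$$

*Proof.* The process $U(u)/u$ is a reverse martingale. By Doob's inequality, the range $u\ge a$ contributes at most $4/ka$.

The process $U(u)/(1-u)$ is a martingale, so $E\sup_{u\le a}U(u)^2\le8a/k$ when $a\le\frac12$. By symmetry, $E\sup_uU(u)^2\le8/k$, and this is at most $16a/k$ when $a>\frac12$. So the range $u\le a$ contributes at most $16/ka$. $\square$

(3.3) **Lemma.** *Suppose $f\le M$ and the grid has constant spacing $h$. Then the negative and positive parts of $v_i$ satisfy*

$$E(v_i^-)^2\le\frac{20M}{k\,i\,h},\qquad E(v_i^+)^2\le\frac{20M}{k\,(N+1-i)\,h}.$$

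*Proof.* The linear piece of $V$ over $(t_{i-1},t_i)$ ends at some $t_j$ with $j\ge i$ and $V(t_j)=W_j$. By convexity, $v_i\ge W_j/jh$.

The sequence $(W_j)$ is distributed like $(U(q_j))$, where $q_j=F(t_j)-F(t_0)\le Mjh$. For $j\ge i$,

$$|U(q_j)|/jh\le M\,|U(q_j)|/\max(q_j,Mih).$$

Now (3.2), with $a=Mih$, gives the first bound. For the second, argue from the right endpoint. $\square$

*Proof of Theorem* (1.4). Averaged histograms on adjacent intervals join into one averaged histogram: combine the partitions and multiply the weights. So it is enough to treat one interval, of length $\lambda$ and oscillation $\omega$. By reflection, suppose $f$ is nonincreasing there.

Divide the interval into $N=\lfloor1+k\lambda\omega^2/M\rfloor$ equal parts. The oscillations on the parts sum to at most $\omega$, so

$$\int(\bar f-f)^2\le\lambda\omega^2/N\le M/k .$$

By (3.3),

$$E\int v^2\le\frac{40M}{k}\sum_{i=1}^N\frac1i\le\frac{40M}{k}(1+\log N).$$

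Apply (3.1). $\square$

*Proof of Theorem* (1.6a). Let $b$ be the largest power of $\frac12$ not exceeding $k^{-1/(2s+1)}$. Starting from $[0,1]$, bisect a closed interval whenever its length exceeds $b$ and each of $f',\dots,f^{(r)}$ has a zero in it. For $r=0$, the second condition is void.

On a terminal interval longer than $b$, some $f^{(j)}$ with $1\le j\le r$ has no zero. By Rolle's theorem, $f$ has at most $r$ monotone pieces there. If $[0,1]$ is itself terminal, (1.4) gives $\delta^2\le Ck^{-1}\log k$, which is enough.

Otherwise, consider a terminal interval of length $\lambda$. Each of $f',\dots,f^{(r)}$ vanishes somewhere on its parent. Integrating $r$ times from the Hölder condition shows that the oscillation of $f$ is at most $M(2\lambda)^s$. There are two cases.

- If $\lambda>b$, apply the preceding proof to each monotone piece. The expected error on the interval is at most
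$$Ck^{-1}\big[1+\log\big(1+C(\lambda/b)^{2s+1}\big)\big]\le C'\lambda/kb .$$
- If $\lambda=b$, use a single cell. The expected error is at most $M^2(2b)^{2s}b+M/k\le C'\lambda/kb$.

The lengths sum to 1, so $\delta^2\le C'/kb\le2C'k^{-2s/(2s+1)}$. $\square$

*Note.* The proof of (1.4) does not use $\int f=1$. It also applies when each observation falls outside $I$ with probability $1-\int f$.

## 4. The Exact Constant

This section proves (1.5). By reflection, assume $f'\le-c<0$, and let $M=\max f$. Take $U$ to be built from the uniform variables $F(X_i)$, so that $F_k-F=U\circ F$. Write $\tilde f=f\circ F^{-1}$.

Let $\varepsilon=C_0k^{-1/2}\log k$, and let $\Omega$ be the event that

$$|U(u)-U(u')|\le\varepsilon\,\max(|u-u'|,1/k)^{1/2}\qquad\text{for all }u,u'. \tag{4.1}$$

If $C_0$ is large, then $P(\Omega^c)\le k^{-2}$. To see this, apply Bernstein's inequality to the intervals with endpoints $j/k$, and pass to other intervals by the monotonicity of $\Gamma_k$.

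In this section, $V$ denotes the greatest convex minorant of the points $(j/N,U(j/N))$, $0\le j\le N$, and $v=V'$.

(4.2) **Lemma.** *Suppose $N\to\infty$ and $k/N\to\infty$. For $\phi$ continuous on $[0,1]$,*

$$E\int\phi\,(v^-)^2=\big[\tfrac12\phi(0)+o(1)\big]\frac{\log N}{k},\qquad E\int\phi\,(v^+)^2=\big[\tfrac12\phi(1)+o(1)\big]\frac{\log N}{k}.$$

*Proof.* We use a theorem of Soloff, Guntuboyina and Pitman (2019). For a walk with $N$ exchangeable increments, the slope of the greatest convex minorant on the $i$th step is distributed like the $i$th smallest of the $N$ running averages. The increments of $U$ over the grid are exchangeable. Summing over $i$ gives

$$E\int(v^\pm)^2=\frac1N\sum_{j=1}^{N-1}\Big(\frac Nj\Big)^2E\big[U(j/N)^\pm\big]^2 .$$

Each $kU(j/N)$ is a centered binomial variable, whose variance tends to infinity uniformly in $j$. After standardization, these variables are asymptotically normal with bounded fourth moments. So, uniformly in $j$,

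$$E\big[U(j/N)^\pm\big]^2=\big[\tfrac12+o(1)\big]\frac1k\cdot\frac jN\Big(1-\frac jN\Big).$$

This proves the lemma for $\phi=1$.

For fixed $a>0$, Lemma (3.3) applied to the uniform density shows that $E\int_a^1(v^-)^2$ and $E\int_0^{1-a}(v^+)^2$ are $O(1/k)$. The general case follows from the continuity of $\phi$. $\square$

The next lemma is a crude form of a theorem of Kiefer and Wolfowitz (1976).

(4.3) **Lemma.** *On $\Omega$, the distribution function $G$ of every averaged histogram satisfies $G\le F_k+C\varepsilon^{4/3}$.*

*Proof.* It is enough to treat one histogram. Let $x$ lie in the cell $[x-\alpha,x+\beta]$, and put $\mu=\min(\alpha,\beta)$. On this cell, $G$ is the chord of $F_k$.

At $x$, the chord of $F$ lies below $F$ by at least $\frac12c\alpha\beta\ge\frac12c\mu^2$. By (4.1), the chord of $F_k-F$ exceeds $F_k-F$ at $x$ by at most

$$\varepsilon\sqrt M\,\frac{\beta\sqrt\alpha+\alpha\sqrt\beta}{\alpha+\beta}+\frac{\varepsilon}{\sqrt k}\le2\varepsilon\sqrt{M\mu}+\frac{\varepsilon}{\sqrt k}.$$

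Finally, $2\varepsilon\sqrt{M\mu}-\frac12c\mu^2\le C\varepsilon^{4/3}$ for all $\mu\ge0$, and $\varepsilon k^{-1/2}\le C\varepsilon^{4/3}$. $\square$

*Proof of Theorem* (1.5). *The lower bound.* Take $N=\lfloor k^{1/3}/(\log k)^3\rfloor$, and let

$$w=f(1)\,v^+-f(0)\,v^- .$$

This step function is nondecreasing and jumps only where $V=U$. Since $V(0)=V(1)=0$,

$$-\int U\,dw=-\int V\,dw=\int vw .$$

Let $A$ be any averaged histogram, with distribution function $G$, and put $\psi=w\circ F$. On $\Omega$, Lemma (4.3) gives

$$\int\psi\,(A-f)=-\int(G-F)\,d\psi\ge\int vw-C\varepsilon^{4/3}\,(v_1^-+v_N^+).$$

Now use $\|A-f\|^2\ge2\int\psi(A-f)-\int\psi^2$. On $\Omega$, this yields

$$D^2\ge2\int vw-\int\frac{w^2}{\tilde f}-2C\varepsilon^{4/3}\,(v_1^-+v_N^+). \tag{4.4}$$

By (4.2), the first two terms on the right together have expectation

$$\Big[\frac{f(0)+f(1)}2+o(1)\Big]\frac{\log N}{k}. \tag{4.5}$$

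By (3.3), the third term has expectation $O(\varepsilon^{4/3}\sqrt{N/k})=o(1/k)$. Since $|v|\le N$, the right side of (4.4) never exceeds $2MN^2$. So the event $\Omega^c$ costs at most $2MN^2k^{-2}=o(1/k)$. As $\log N\sim\frac13\log k$, the lower bound follows.

*The upper bound.* Now take $N=\lceil k^{1/3}(\log k)^2\rceil$ and $\tau=k^{-1/3}$. Apply (3.1) to the grid $\mathcal T$ consisting of $0$, $1$, and $k+1$ equally spaced points from $\tau$ to $1-\tau$. Call the minorant of that lemma $V_*$. Since $f'$ is bounded, $\|\bar f-f\|^2=O(\tau^3+k^{-2})$. Hence

$$D^2\le\|V_*'\|^2+O(1/k).$$

Suppose $Y$ is absolutely continuous, vanishes at 0 and 1, and satisfies $Y\le F_k-F$ on $\mathcal T$. Then $Y\le V_*$ wherever $V_*'$ jumps, so

$$\int V_*'\,(Y'-V_*')=-\int(Y-V_*)\,dV_*'\ge0 .$$

It follows that $\|V_*'\|\le\|Y'\|$.

On $\Omega$, (4.1) shows that $V\le U+\varepsilon N^{-1/2}$ everywhere. So one may take

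$$Y(x)=V(F(x))-\varepsilon N^{-1/2}\min\{1,\ x/\tau,\ (1-x)/\tau\}.$$

The derivative of the second term has squared norm $2\varepsilon^2/N\tau=O(1/k)$. The derivative of the first has squared norm $\int\tilde fv^2$, whose expectation is (4.5), by (4.2). Off $\Omega$, the one-cell histogram gives $D^2\le M$. Again $\log N\sim\frac13\log k$, and Minkowski's inequality completes the proof. $\square$

## 5. Higher Dimensions

Let $d\ge2$, $n=d-1$ and $Q=[0,1]^n$. Write points of $I$ as $x=(y,z)$, with $y\in Q$ and $0\le z\le1$.

The construction cuts the cube into slabs so thin that each holds at most one observation. Within its slab, an observation is given a random cell, chosen so that spreading its mass over that cell creates almost no bias. Averaging over the tilt of the slabs then controls the variance. The cell is chosen by an auxiliary-variable step of the kind used in slice sampling and hit-and-run; see Neal (2003) and Andersen and Diaconis (2007).

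For $t\in Q$, the hyperplanes $y_i=t_i$ divide $Q$ into $2^n$ boxes. Let $B(t,y)$ be the one containing $y$, and put

$$\Lambda(y)=\int_Q\frac{dt}{|B(t,y)|}=\prod_{i=1}^n\log\frac1{y_i(1-y_i)} .$$

Then $\Lambda\ge1$ and $\Lambda\in L_4(Q)$. For $e\subset\{1,\dots,n\}$, write $\partial_e=\prod_{i\in e}\partial/\partial y_i$.

(5.1) **Lemma.** *Let $h$ be smooth on $Q$, with $0<m\le h\le M$ and $\sum_{e\ne\emptyset}\sup|\partial_eh|\le m/2$. Then*

$$h(y)=\int_Qa(t,y)\,dt,$$

*where $0\le a\le2M$, and $a(t,\cdot)$ is constant on each of the boxes determined by $t$.*

*Proof.* For $n=1$, integration by parts gives

$$h(y)=\int_0^1\big[h(t)+h'(t)\,(1\{t\le y\}-1+t)\big]\,dt .$$

Up to sign, this kernel is the one in formula (2.8) of Freedman and Diaconis (1981). Applying the identity in each coordinate gives

$$a(t,y)=\sum_e\partial_eh(t)\prod_{i\in e}(1\{t_i\le y_i\}-1+t_i).$$

The term $e=\emptyset$ is $h(t)$. The other terms total at most $m/2$ in absolute value. $\square$

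To define the slabs, let $L=k^8$, let $\theta$ be uniform on $[0,1/(2n)]^n$, and put

$$\zeta(u,y)=u+u(1-u)\,\theta\cdot y,\qquad 0\le u\le1 .$$

For fixed $u$, the surface $z=\zeta(u,y)$ is a hyperplane. Also $\zeta(0,y)=0$, $\zeta(1,y)=1$, and $\frac12\le\partial\zeta/\partial u\le\frac32$. So the hyperplanes with $u=j/L$ cut the cube into $L$ convex slabs, whose vertical thickness lies between $1/(2L)$ and $3/(2L)$. Let $\pi(x,x')$ be the probability, over $\theta$, that $x$ and $x'$ lie in the same slab.

(5.2) **Lemma.** *For every $y\in Q$,*

$$L^2\int_0^1\!\int_I\pi\big((y,z),x'\big)^2\,dx'\,dz\le C\ell,$$

*where $C$ depends only on $d$.*

*Proof.* Fix $x=(y,z)$ with $0<z<1$, and put $\tau=z(1-z)$. Given $\theta$, let $u$ solve $\zeta(u,y)=z$. Set $q=u(1-u)$ and $\sigma=q\theta$. Since $u\le z\le\frac32u$ and $\frac12(1-u)\le1-z\le1-u$,

$$\tfrac23\tau\le q\le2\tau .$$

The map $\theta\mapsto\sigma$ is one-to-one, because $u=z-\sigma\cdot y$. Its inverse has Jacobian

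$$q^{-n}\,[1+(1-2u)\,\theta\cdot y]\le\tfrac32q^{-n}.$$

So $\sigma$ takes values in $[0,\tau/n]^n$ and has density at most $C\tau^{-n}$.

Write $x'=(y+w,z')$, and let $|w|$ be the maximum norm. If $x'$ is in the slab of $x$, then

$$|z'-z-\sigma\cdot w|\le3/(2L).$$

The variable $\sigma\cdot w$ is bounded by $\tau|w|$ in absolute value, and its density is at most $C/(\tau|w|)$. Therefore $\pi(x,x')\le C/(1+L\tau|w|)$, and $\pi(x,x')=0$ unless $|z'-z|\le\tau|w|+3/(2L)$. It follows that

$$L^2\int\pi(x,x')^2\,dz'\le\frac{CL}{1+L\tau|w|}.$$

The integral of the right side over $z$ is at most $C\min\{L,\ |w|^{-1}\log L\}$. Integrating over $w\in[-1,1]^n$ gives $C(\log L)^2$ if $n=1$, and $C\log L$ if $n\ge2$. $\square$

(5.3) **Proposition.** *Let $R\subset I$ be a cube of side $\eta$ with edges parallel to the axes. Suppose that, on $R$, the function $\psi$ is smooth, $0<m\le\psi\le M$, $f\le M$, $|f-\psi|\le\varepsilon$, and*

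$$\eta^{|\alpha|}\,|\partial^\alpha\psi|\le\frac{m}{2\cdot3^n}\qquad\text{for }1\le|\alpha|\le n. \tag{5.4}$$

*Then*

$$E\inf_A\int_R(A-f)^2\le C\,(\eta^d\varepsilon^2+\ell/k),$$

*where the infimum is over averaged histograms on $R$, and $C$ depends only on $d,m,M$.*

*Proof.* Rescale $R$ to the unit cube, keeping the values of $f$ and $\psi$, and put $\kappa=\eta^d$. An observation now has density $\kappa f$ on the cube. The height on a cell is its count divided by $k\kappa$ times its volume. It is enough to bound the expected squared error on the unit cube by $C(\varepsilon^2+\ell/k\kappa)$.

*The cells.* Fix $\theta$, and let $S$ be the $j$th slab. Put $h_S(y)=\psi(y,\zeta(j/L,y))$. By (5.4) and the chain rule, $|\partial_eh_S|\le2^{|e|}m/(2\cdot3^n)$ for $e\ne\emptyset$. So (5.1) applies to $h_S$ and gives a function $a_S$. Furthermore, on $S$,

$$|f(x)-h_S(y)|\le\varepsilon'=\varepsilon+m/L .$$

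Given $x=(y,z)\in S$, draw $t$ from the probability density $a_S(\cdot,y)/h_S(y)$. Assign to $x$ the cell

$$S(t,y)=S\cap\big(B(t,y)\times[0,1]\big).$$

The uniform density on this cell, averaged over $t$, is

$$K_\theta(x,x')=\int_Q\frac{a_S(t,y)}{h_S(y)}\,\frac{1\{x'\in S(t,y)\}}{|S(t,y)|}\,dt .$$

It vanishes unless $x'\in S$. Let $K$ be the mean of $K_\theta$ over $\theta$. Since $|S(t,y)|\ge|B(t,y)|/(2L)$,

$$K_\theta(x,x')\le CL\Lambda(y),\qquad K(x,x')\le CL\Lambda(y)\,\pi(x,x'). \tag{5.5}$$

For points outside the cube, set $K_\theta=0$, $\pi=0$ and $\Lambda=1$. Define

$$A_0=\frac1{k\kappa}\sum_{i=1}^kK(X_i,\cdot).$$

*The bias.* Let $x'=(y',z')\in S$. For $x\in S$, we have $x'\in S(t,y)$ exactly when $x\in S(t,y')$, and then $a_S(t,y)=a_S(t,y')$. Therefore

$$\int_Sh_S(y)\,K_\theta(x,x')\,dx=\int_Qa_S(t,y')\,dt=h_S(y'). \tag{5.6}$$

On $S$, $|f-h_S|\le(\varepsilon'/m)h_S$. So (5.6) shows that $\int f(x)K_\theta(x,x')\,dx$ is within $M\varepsilon'/m$ of $h_S(y')$, and hence within $C\varepsilon'$ of $f(x')$. Averaging over $\theta$ gives

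$$|EA_0-f|\le C\varepsilon'.$$

*The variance.* By independence, (5.5) and (5.2),

$$E\|A_0-EA_0\|^2\le\frac M{k\kappa}\iint K^2\le\frac{C\ell}{k\kappa}\int_Q\Lambda^2 .$$

*The collisions.* Call $\theta$ *bad* if two observations share a slab. Given the sample, let $\beta$ be the probability that $\theta$ is bad.

Construct a random histogram as follows. For bad $\theta$, take the whole cube as one cell. Otherwise, cut the cube into its slabs. In each occupied slab, draw $t$ as above and cut along the hyperplanes $y_i=t_i$. These cuts almost surely miss the observations.

Let $A_1$ be the mean of this histogram, given the sample. The norm of the histogram is integrable, because $\Lambda$ is finite at the observations. So $A_1$ is an $L_2$ limit of averaged histograms.

For good $\theta$, the mean over the $t$'s is $(k\kappa)^{-1}\sum_iK_\theta(X_i,\cdot)$. Thus only the bad $\theta$ contribute to $A_1-A_0$. The one-cell histogram has height at most $1/\kappa$. Also $K_\theta(x,\cdot)$ is a probability density, so (5.5) gives $\|K_\theta(x,\cdot)\|^2\le CL\Lambda(y)$. If $\bar\Lambda$ denotes the sample average of $\Lambda$, it follows that

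$$\|A_1-A_0\|^2\le CL\kappa^{-2}\beta^2\bar\Lambda .$$

Now $\beta\le\sum_{i<j}\pi(X_i,X_j)$, so (5.2) gives $E\beta^2\le Ck^4\kappa^2\ell/L^2$. Since $\beta\le1$ and $E\bar\Lambda^4\le C$, Hölder's inequality gives $E(\beta^2\bar\Lambda)\le C(E\beta^2)^{3/4}$. Therefore

$$E\|A_1-A_0\|^2\le C\ell\,k^3\kappa^{-1/2}L^{-1/2}\le C\ell/k\kappa .$$

Adding the three estimates completes the proof. $\square$

*Proof of Theorem* (1.6b). Since $D^2\le M$, we may take $k$ large. Put $b=(\ell/k)^{1/(2s+\rho d)}$.

Extend $f$ to $\mathbb R^d$ with comparable Hölder norm. Convolve the extension, at scale $b$, with a smooth compactly supported kernel that has integral 1 and vanishing moments of orders $1,\dots,r$. By the usual Taylor estimates, the resulting function $\psi$ satisfies

$$|f-\psi|\le Cb^s,\qquad|\partial^\alpha\psi|\le Cb^{\min(0,\,s-|\alpha|)}\quad\text{for }|\alpha|\le n.$$

In particular, $m/2\le\psi\le2M$ on $I$.

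Let $c$ be a small constant. Choose $\eta$ between $\frac12cb^\rho$ and $cb^\rho$ so that $1/\eta$ is an integer. If $s<|\alpha|\le n$, then

$$\rho|\alpha|+s-|\alpha|=s(1-|\alpha|/n)\ge0 .$$

So $\eta^{|\alpha|}|\partial^\alpha\psi|\le Cc$ whenever $1\le|\alpha|\le n$. For small $c$, condition (5.4) therefore holds with $m/2$ in place of $m$.

Cut $I$ into $\eta^{-d}$ equal cubes, apply (5.3) to each, and join the resulting averages. This gives

$$\delta^2\le C\,(b^{2s}+b^{-\rho d}\ell/k)=2C\,(\ell/k)^{2s/(2s+\rho d)}.\qquad\square$$

With cuts parallel to the axes, the tilting argument is not available. Theorem (1.4) still gives a bound of smaller order than the second-order rate $k^{-4/(d+4)}$.

(5.7) **Proposition.** *Let $d\ge2$. Suppose $f$ is twice continuously differentiable on $\mathbb R^d$ and vanishes off $I$. Suppose that, for every box $B\subset Q$, the function $f_B(z)=\int_Bf(y,z)\,dy$ has at most $J$ monotone pieces. If only cuts parallel to the axes are allowed in* (1.1), *then*

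$$\delta^2=O\big[(k^{-1}\log k)^{4/(d+3)}\big].$$

*Proof.* Partition $Q$ by a cubic grid of mesh $h$ with a uniformly distributed shift. In each column $B\times[0,1]$, apply (1.4) to $f_B$, using the Note at the end of Sect. 3. Since $f_B\le|B|\max f$, this approximates $f_B/|B|$ on the column with expected squared error $O(k^{-1}\log k)$. There are $O(h^{1-d})$ columns.

Now average over the shift. The average of the functions $f_B/|B|$ is uniformly within $O(h^2)$ of $f$. Indeed, at distance more than $h$ from the boundary of $Q$, it is the convolution of $f$ in $y$ with a symmetric kernel of width $O(h)$. Within $2h$ of that boundary, $f$ itself is $O(h^2)$. By Jensen's inequality,

$$\delta^2=O(h^4+h^{1-d}k^{-1}\log k).$$

Take $h=(k^{-1}\log k)^{1/(d+3)}$. $\square$

*Notes.* (i) The individual histograms in (5.3) are very poor estimates of $f$; only their average is close. For $d\ge2$, we give no efficient algorithm for the projection in (1.7).

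(ii) The bounds (1.6b) and (5.7) are not claimed to be sharp. We do not know whether (1.3b) remains true when all cuts must be parallel to the axes.
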